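# Online Learning with Sublinear Queries: A Classification of All Finite Games and Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who may consult an oracle before acting, in $k$ out of $T$ rounds, can sometimes beat the usual regret rates by a polynomial factor. This is known to happen with full and label efficient feedback, and known to fail with adversarial bandit feedback. We determine the minimax regret for every finite partial monitoring game and every finite oracle, exact or noisy. Up to game-dependent constant factors in the regret and the budget, and an additive $O(\log T)$, its positive part is always one of
$$0,\qquad T/k,\qquad T^2/k^2,\qquad \sqrt T,\qquad T/\sqrt k,\qquad T^{2/3},\qquad T.$$
An explicit linear-algebraic test gives the rate at each budget, and one algorithm attains it. The classical classification of partial monitoring is the case without an oracle. As a consequence, feedback graphs fall into exactly five classes under best-action queries, and into the same five under noisy pairwise comparisons. At the level of rates, this answers the questions of Russo et al. (2024) on feedback graphs, partial monitoring, and noisy oracles.

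## 1 Introduction

In many sequential decision problems, reliable advice exists but can be requested only occasionally. Russo et al. [22] modeled this with *best-action queries*: in at most $k$ of $T$ rounds, the learner is told beforehand which action has the smallest loss. They proved that the minimax regret is $\Theta(\min\{\sqrt T,T/k\})$ with full feedback. It is $\Theta(\min\{T/\sqrt k,T^2/k^2\})$ when losses are observed only in queried rounds. They asked what happens with bandit feedback, feedback graphs, and partial monitoring, and what happens when the oracle is noisy.

Later work shows that the answer depends on the details. With adversarial bandit feedback, even a perfect oracle leaves regret $\Omega(\sqrt{T-k})$ [3]. With full feedback, noisy comparisons of two actions already give $O(T/k)$ [11]. Each of these results treats one pairing of feedback and oracle. We give a rule that covers all finite pairings.

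### 1.1 Our Model

A *game* has outcomes $[d]$ with $d\ge2$, *actions* $A=[n]$, and a finite set $Q$ of *queries*. Elements of the disjoint union $\Pi=A\cup Q$ are *decisions*. Each decision $\pi$ has a loss vector $\ell_\pi\in[0,1]^d$. It also has a finite family $S_\pi$ of *signals*, which are vectors in $[0,1]^d$ summing to the all-ones vector $\mathbf 1$. Signals of different decisions are regarded as distinct. The learner knows the game, $T$, and $k$.

An oblivious adversary fixes $x_1,\dots,x_T\in[d]$. In round $t$ the learner picks $\pi_t$, incurs the loss $\ell_{\pi_t}(x_t)$, and observes only a signal, which equals $s\in S_{\pi_t}$ with probability $s(x_t)$. On every run, at most $k$ decisions may be queries. The benchmark is the best action, so the minimax regret is
$$R^*(T,k)=\inf_{\mathcal A_k}\ \max_{x_1,\dots,x_T}\ \max_{j\in A}\ \mathbb E\sum_{t=1}^T\bigl(\ell_{\pi_t}(x_t)-\ell_j(x_t)\bigr),$$
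where $\mathcal A_k$ ranges over randomized algorithms that respect the budget.

Any oracle with finitely many questions and answers fits this model. Suppose a question receives answer $o$ with probability $O(o\mid x)$. Asking it and then playing the action $\sigma(o)$ is a query. Its loss is $\sum_oO(o\mid x)\ell_{\sigma(o)}(x)$, and its signals are $x\mapsto O(o\mid x)s(x)$ for all $o$ and $s\in S_{\sigma(o)}$. The outcome can also encode how the oracle breaks ties.

We write $f(q)=\langle f,q\rangle$ for $f,q\in\mathbb R^d$, and identify outcomes with unit vectors. Constants, including those hidden in $\lesssim$, $O$, and $\Theta$, depend only on the game.

### 1.2 Our Results

We first recall the geometry of partial monitoring [4]. Let $\mathcal D$ be the simplex of outcome distributions. The *cell* of an action $a$ is
$$\mathcal C_a=\{q\in\mathcal D:\ell_a(q)\le\ell_i(q)\text{ for all }i\in A\}.$$
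Among actions whose cells have dimension $d-1$, fix one *representative* for each distinct loss vector. Their cells cover $\mathcal D$. Two representatives form an *edge* $e=\{a,b\}$ if $F_e=\mathcal C_a\cap\mathcal C_b$ has dimension $d-2$.

The new object is the *idle set* of an edge, where $a$ and $b$ are both optimal and no query beats them:
$$Z_e=\{q\in F_e:\ell_\pi(q)\ge\ell_a(q)\text{ for all }\pi\in Q\}.$$
Relative to $e$, we classify decisions and signals as follows.

- An action is *local* if its loss equals $\ell_a$ on $F_e$.
- Any other decision is *cheap* if its loss equals $\ell_a$ on $Z_e$, and *costly* otherwise.
- A signal is *rare* if it vanishes on $Z_e$, and *common* otherwise.

If $Z_e$ is empty, nothing is costly or common. The *price* of a signal is given by Table 1.

| Decision producing the signal | Rare signal | Common signal |
|---|---|---|
| Local action | $\min\{\sqrt T,\ T/k\}$ | $\sqrt T$ |
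| Cheap action | $\min\{T^{2/3},\ T^2/k^2\}$ | $\min\{T^{2/3},\ T/\sqrt k\}$ |
| Costly action | $\min\{T^{2/3},\ T/\sqrt k\}$ | $T^{2/3}$ |
| Cheap query | $\min\{T/\sqrt k,\ T^2/k^2\}$ | $T/\sqrt k$ |
| Costly query | $T/\sqrt k$ | $\max\{T^{2/3},\ T/\sqrt k\}$ |

*Table 1: Prices of signals, for $1\le k\le T$.*

The *price of the edge* is
$$P_e=\min\bigl\{R:\ \ell_a-\ell_b\in\operatorname{span}(\{\mathbf 1\}\cup\{\text{signals of price at most }R\})\bigr\},$$
with $P_e=T$ if there is no such $R$. For $\lambda>0$, and with $\max\emptyset=0$, put
$$\Lambda_\lambda(T,k)=\max\{P_e:\ Z_e\ne\emptyset\ \text{ or }\ P_e\ge\lambda k\}.$$

**Theorem 1.1 (Classification).** *For every game there is a constant $C\ge2$ such that, for all $1\le k\le T/C$,*
$$\frac1C\,\Lambda_C(T,k)\ \le\ \max\{R^*(T,k),0\}\ \le\ C\bigl(\Lambda_{1/C}(T,k)+\log T\bigr).$$
*The lower bound holds even for i.i.d. outcomes.*

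Thus the regret is the price of the most expensive edge, except that an edge with an empty idle set stops counting once the budget exceeds its price. The quantities $\Lambda_C$ and $\Lambda_{1/C}$ agree unless $k$ is within a constant factor of $\sqrt T$, $T^{2/3}$, or $T$.

Without queries, $Z_e=F_e$, and an edge has price $\sqrt T$, $T^{2/3}$, or $T$. These are the locally observable, globally observable, and hopeless cases of [4, 17]. Section 5 derives the following consequences.

**Feedback graphs.** With losses in $[0,1]$, the three classes of Alon et al. [1] split into five under best-action queries, with rates
$$\min\{\sqrt T,T/k\},\quad \sqrt T,\quad \min\{T^{2/3},T/\sqrt k\},\quad T^{2/3},\quad T.$$
The fastest rate holds exactly when, in every pair of actions, one of the two observes both losses.

**Noisy oracles.** Noisy pairwise comparisons match a perfect best-action oracle on every graph. In contrast, with at least three actions, a best-action oracle with any fixed positive noise level improves the rate on no graph.

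**Games without ties.** If each outcome has a unique best action, best-action queries produce a sharp threshold. Regret $\Theta(\sqrt T)$ drops to $O(\log T)$ at $k=\Theta(\sqrt T)$, and regret $\Theta(T^{2/3})$ does so at $k=\Theta(T^{2/3})$.

### 1.3 Technical Challenges

Table 1 has a simple explanation. For a target regret $R$, define
$$
m_\pi(R)=\begin{cases}T&\text{local action}\\ \max\{R,k\}&\text{cheap action}\\ R&\text{costly action}\\ k&\text{cheap query}\\ \min\{R,k\}&\text{costly query,}\end{cases}
\qquad
m_s(R)=\begin{cases}\max\{R,k\}&\text{rare signal}\\ R&\text{common signal.}\end{cases}
$$
The price of $s\in S_\pi$ is the unique solution $R$ of
$$R\,m_\pi(R)\,m_s(R)=T^2,\tag{1}$$
whose left side is strictly increasing.

Informally, the adversary must stay within distance $R/\max\{R,k\}$ of the idle set, or the queries earn back more than $R$. At that distance the learner can afford $m_\pi$ plays of $\pi$, and the signal $s$ has frequency about $R/m_s$. Detecting a gap of $R/T$ then requires $m_\pi(R/T)^2\gtrsim R/m_s$, which is (1).

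Three issues arise in turning this into an adversarial upper bound. First, the oracle is arbitrary, so there is no formula for what a query earns. We use Hoffman's error bound to show that a near-tie at which queries earn little is close to the idle set.

Second, many actions may compete at very different scales. We reduce each round to one edge, and use a potential that charges all scales without a multiplicative logarithm.

Third, the budget is a hard constraint, while edges with empty idle sets call for queries in bursts. We charge those queries a fictitious fee. If their share of the budget runs out, the collected fees cover the rest of the game.

## 2 Related Work

**Queries and hints.** The closest works are [22], the bandit bounds of Bacchiocchi et al. [3], and the full feedback bounds for noisy probes of Di Gregorio et al. [11]. Theorem 1.1 contains their adversarial rates in $T$ and $k$ for finitely many actions and sublinear budgets. Those papers also track parameters that we treat as constants, such as $n$ or the noise level. Our lower bound generalizes the two-scale instances of [22].

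Probes available in every round are studied in [6, 13], and abstention in [20]. Hints over curved domains give logarithmic regret [10], even when only $O(\sqrt T)$ of them are available [5]. Corollary 5.2 is a finite-game counterpart of that threshold. The rate $T/\sqrt k$ is that of label efficient prediction [9].

**Partial monitoring.** The classification without queries is due to Bartók et al. [4] and Lattimore and Szepesvári [17]. Its analogue for graphs is due to Alon et al. [1]. General complexity measures for adversarial problems appear in [12, 15]. None of these works has a budget of decisions that can outperform the benchmark.

**Techniques.** We compare regret with information, following Russo and Van Roy [21]. The monotone paths of Lemma 3.1 follow an idea from [18]. Our algorithm is a form of exploration by optimization [19], derived from a Bayesian inequality by duality as in [16]. The potential combines the square root of [2] with a logarithmic barrier; related hybrids appear in [7, 23]. Information bounds that improve for rare events appear in [8].

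## 3 Exploration by Optimization with $k$ Queries

We begin with two geometric lemmas. Interiors are taken in the affine hull of $\mathcal D$. We repeatedly use the following fact.

$(*)$ *A linear function that is nonnegative on a convex set and vanishes at a relative interior point vanishes on the whole set.*

**Lemma 3.1.**

1. *For an edge $e=\{a,b\}$, the vector $\ell_a-\ell_b$ is not a multiple of $\mathbf 1$, and relative interior points of $F_e$ have full support.*
2. *The loss vector of an action that is local for $e$ is a convex combination of $\ell_a$ and $\ell_b$.*
3. *Let $a_0,b_0$ be representatives and $q\in\mathcal C_{a_0}$. There is a simple path of edges from $a_0$ to $b_0$ on which every action $i$ satisfies $\ell_i(q)\le\ell_{b_0}(q)$.*

*Proof.* By $(*)$, in the interior of a representative's cell, every action with a different loss vector is strictly worse.

For part 1, $\ell_a-\ell_b$ therefore takes both signs on $\mathcal D$. So it is nonconstant, and its zero set, which is the affine hull of $F_e$, is not a hyperplane $\{q_x=0\}$. Hence no coordinate vanishes on all of $F_e$, and $(*)$ applies.

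For part 2, the linear span of $F_e$ is the kernel of $\ell_b-\ell_a$. A local action thus has $\ell_i-\ell_a=\mu(\ell_b-\ell_a)$ for some $\mu$. If $\mu<0$, it beats $a$ inside $\mathcal C_a$. If $\mu>1$, it beats $b$ inside $\mathcal C_b$. Both are impossible.

For part 3, take $q'$ in the interior of $\mathcal C_{a_0}$. Call $q''$ bad if the segment $[q',q'']$ meets an intersection of two representatives' cells of dimension at most $d-3$. Bad points lie in finitely many affine subspaces of dimension at most $d-2$. Choose $q''$ in the interior of $\mathcal C_{b_0}$ that is not bad.

The segment is connected and covered by the closed cells. So there is a simple chain of representatives from $a_0$ to $b_0$ whose consecutive cells meet on the segment, and consecutive members form edges. Each $i\ne b_0$ in the chain is optimal at some point $(1-\mu)q'+\mu q''$ with $\mu<1$. Since $\ell_i(q'')\ge\ell_{b_0}(q'')$, this forces $\ell_i(q')\le\ell_{b_0}(q')$. Now let $q'\to q$ along a subsequence on which the path is constant. ∎

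For an edge $e=\{a,b\}$ define
$$V_e(q)=\max\{\ell_a(q),\ell_b(q)\}-\min_{\pi\in\Pi}\ell_\pi(q).$$
This function is nonnegative, and its zero set in $\mathcal D$ is $Z_e$.

**Lemma 3.2.** *There is a constant $H\ge1$ such that, for every edge $e=\{a,b\}$ and every $q\in\mathcal D$,*
$$\ell_\pi(q)-\ell_a(q)\le HV_e(q)\ \text{ for cheap }\pi,\qquad s(q)\le HV_e(q)\ \text{ for rare }s.$$
*If $Z_e=\emptyset$, then also $HV_e(q)\ge1$.*

*Proof.* If $Z_e=\emptyset$, compactness gives the last claim, which implies the other two. Otherwise we use Hoffman's bound [14]: the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It gives $z\in Z_e$ with $\|q-z\|_1\le HV_e(q)$. Both $\ell_\pi-\ell_a$ and $s$ vanish at $z$ and have entries in $[-1,1]$. ∎

### 3.1 One Round: Bounding Regret by Information

Fix $1\le k\le T$ and a target $1\le R<T$. Put $\rho=k/(8T)$ and $\kappa=1/(2H)$.

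For each query, introduce a *paid copy* with the same signals and with its loss increased by $\kappa$. Let $\mathcal P$ be the set of distributions on $\Pi$ that give $Q$ mass at most $\rho$. Define $\mathcal P^+$ in the same way, but also allow any mass on paid copies. We work in one of two settings.

- **Setting A.** Every edge has $P_e\le R$. The feasible set is $\mathcal P$.
- **Setting B.** Every edge with $P_e>R$ has $Z_e=\emptyset$ and $P_e<T$. The feasible set is $\mathcal P^+$.

For distributions $\xi$ on $A$, define the nonnegative concave potential
$$\Psi(\xi)=\sum_{j\in A}\Bigl(R\sqrt{\xi_j+1/T}+\log(1+T\xi_j)\Bigr).$$

Let $\nu$ be any joint law of a comparator $J\in A$ and an outcome $X\in[d]$. Write $\xi$ for the law of $J$, $\bar q$ for the law of $X$, and $q_j$ for the law of $X$ given $J=j$. When $\pi$ is played, the signal $s\in S_\pi$ has probability $s(\bar q)$ and leads to the posterior $\xi^s_j=\xi_js(q_j)/s(\bar q)$. Terms of probability zero are omitted. The regret and the information of $\pi$ are
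$$r_\pi=\mathbb E[\ell_\pi(X)-\ell_J(X)],\qquad I_\pi=\Psi(\xi)-\sum_{s\in S_\pi}s(\bar q)\Psi(\xi^s)\ge0.$$

**Lemma 3.3.** *If $\xi_j\ge1/(nT)$, $s\in S_\pi$, and $\delta=|s(q_j)-s(\bar q)|>0$, then*
$$I_\pi\gtrsim(1+R\xi_j)\,\frac{\delta^2}{s(\bar q)+\delta}.$$

*Proof.* Let $\xi'$ be the random posterior and $Y=(\xi'_j+1/T)/(\xi_j+1/T)$, so that $\mathbb EY=1$. Every coordinate contributes nonnegatively to $I_\pi$ by Jensen's inequality. Keeping coordinate $j$ and using $-\log Y\ge2(1-\sqrt Y)$ gives
$$I_\pi\ge R\sqrt{\xi_j+1/T}\,\bigl(1-\mathbb E\sqrt Y\bigr)-\mathbb E\log Y\ge\frac{1+R\xi_j}{2}\,\mathbb E\bigl(\sqrt Y-1\bigr)^2.$$
On the signal $s$ we have $|Y-1|=\omega\delta/s(\bar q)$, where $\omega=\xi_j/(\xi_j+1/T)\in[1/(n+1),1]$. Also $(\sqrt Y-1)^2\ge(Y-1)^2/(4+2|Y-1|)$. The last expectation is therefore at least $\omega^2\delta^2/(4s(\bar q)+2\omega\delta)$. ∎

The next lemma is the main step of the upper bound.

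**Lemma 3.4.** *There is a constant $\Gamma>0$ such that, in either setting and for every $\nu$, some feasible $p$ satisfies*
$$\sum_\pi p_\pi(r_\pi-\Gamma I_\pi)\le R/T.$$

*Proof.* Choose a representative $a_0$ that is optimal at $\bar q$, and put
$$\varepsilon=r_{a_0},\qquad \Delta_\pi=\ell_\pi(\bar q)-\ell_{a_0}(\bar q),\qquad G=-\min_{\pi\in\Pi}\Delta_\pi\in[0,1].$$
Then $r_\pi=\varepsilon+\Delta_\pi$.

Suppose $\varepsilon\le R/T+\rho G$. Play a minimizer of $\Delta_\pi$ with probability $\rho$, and play $a_0$ otherwise. The regret is $\varepsilon-\rho G\le R/T$, as required. We may therefore assume $\varepsilon>R/T+\rho G$, which implies
$$1\le\frac{\varepsilon T}{R},\qquad G\le\frac{8\varepsilon T}{\max\{R,k\}}.\tag{2}$$

**Finding an informative signal.** Since $\varepsilon=\sum_j\xi_j(\ell_{a_0}-\ell_j)(q_j)$, some index $j$ contributes at least $\varepsilon/n$. In particular, $\xi_j\ge1/(nT)$. Let $b_0$ be a representative that is optimal at $q_j$, and put
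$$D=(\ell_{b_0}-\ell_{a_0})(\bar q-q_j)=\Delta_{b_0}+(\ell_{a_0}-\ell_{b_0})(q_j).$$
Both summands are nonnegative, and the second is at least $(\ell_{a_0}-\ell_j)(q_j)$. Hence
$$\Delta_{b_0}\le D,\qquad \varepsilon\le n\xi_jD.\tag{3}$$

Telescope $D$ along the path given by Lemma 3.1(3) for $q=\bar q$. Some edge $e=\{a,b\}$ of this path satisfies
$$|(\ell_a-\ell_b)(\bar q-q_j)|\ge D/n,\qquad \Delta_a,\Delta_b\le D,\qquad V_e(\bar q)\le D+G.\tag{4}$$

In both settings $P_e<T$. So $\ell_a-\ell_b$ is a linear combination of $\mathbf 1$ and signals of price at most $P_e$. The coefficients can be bounded by a constant, since there are finitely many edges and sets of signals. As $\mathbf 1(\bar q-q_j)=0$, one of these signals, say $s\in S_\pi$, has $|s(\bar q-q_j)|\gtrsim D$. The bound of Lemma 3.3 is increasing in $\delta$, so
$$I_\pi\gtrsim(1+R\xi_j)\frac{D^2}{s(\bar q)+D}.\tag{5}$$

**The case $P_e\le R$.** Put $\alpha=T/m_\pi(R)$ and $\beta=T/m_s(R)$. Both are at least $1$, and (1) gives $\alpha\beta\le R$. We claim that
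$$\Delta_\pi\lesssim D+\varepsilon\alpha,\qquad s(\bar q)\lesssim D+\varepsilon\beta.\tag{6}$$
There are three possibilities to check.

- If $\pi$ is local, then $\Delta_\pi\le D$ by Lemma 3.1(2) and (4).
- If $\pi$ is cheap, or $s$ is rare, Lemma 3.2 and (4) bound the corresponding quantity by $O(D+G)$. The corresponding value of $m$ is at most $\max\{R,k\}$, so (2) applies.
- If $\pi$ is costly, or $s$ is common, the corresponding quantity is at most $1\le\varepsilon T/R$. The corresponding value of $m$ is at most $R$.

This proves (6). Now play $\pi$ with probability $1/(8\alpha)$, and play $a_0$ otherwise. This is feasible because $m_\pi\le k$ for queries. The regret is $(8\alpha\varepsilon+\Delta_\pi)/(8\alpha)$, and the information is at least $I_\pi/(8\alpha)$.

We have $(1+\xi_j\alpha)(1+\xi_j\beta)\le1+3\xi_j\alpha\beta\le3(1+R\xi_j)$. Together with (3), (5), and (6), this gives
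$$8\alpha\varepsilon+\Delta_\pi\ \lesssim\ D(1+\xi_j\alpha)\ \lesssim\ \frac{(1+R\xi_j)D^2}{D(1+\xi_j\beta)}\ \lesssim\ \frac{(1+R\xi_j)D^2}{s(\bar q)+D}\ \lesssim\ I_\pi .$$
So the regret is at most a constant times the information.

**The case $P_e>R$.** We are in Setting B and $Z_e=\emptyset$. By Lemma 3.2 and (4), $D+G\ge2\kappa$.

If $D\le\kappa/(n+1)$, then (3) gives $G-\varepsilon\ge\kappa$. In particular $G>0$, so the decision attaining $G$ is a query. We play its paid copy, whose regret is $\varepsilon-G+\kappa\le0$.

Otherwise (5) gives $I_\pi\gtrsim1$. We play $\pi$, using its paid copy if it is a query. The regret is at most $2\lesssim I_\pi$. ∎

### 3.2 The Algorithm: An $O(\Lambda+\log T)$ Regret Bound

**Theorem 3.5.** *There is a constant $\lambda>0$ such that, for all $T\ge2$ and $1\le k\le T$,*
$$R^*(T,k)\lesssim\Lambda_\lambda(T,k)+\log T.$$

**Algorithm description.** For a distribution $\zeta$ on $A$, let
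$$v[\zeta]=\Gamma\Bigl(\nabla\Psi(\zeta)+\bigl(\Psi(\zeta)-\langle\nabla\Psi(\zeta),\zeta\rangle\bigr)\mathbf 1\Bigr)\in\mathbb R^n$$
represent the tangent plane of $\Gamma\Psi$ at $\zeta$. Let $K$ be the convex hull of these vectors, which is compact. By concavity, $\langle v,\xi\rangle\ge\Gamma\Psi(\xi)$ for all $v\in K$ and all distributions $\xi$, with equality if $v=v[\xi]$. In particular, vectors in $K$ are nonnegative.

> **Algorithm 1** (target $R$, Setting A or B)
>
> Initialize $v=v[\text{uniform distribution}]$. In each round:
>
> 1. Find a feasible $p$, and a vector $v^s\in K$ for each signal $s$, such that for all $j\in A$ and $x\in[d]$,
> $$\sum_\pi p_\pi\Bigl(\ell_\pi(x)-\ell_j(x)+\sum_{s\in S_\pi}s(x)v^s_j\Bigr)\le v_j+\frac RT.\tag{7}$$
> 2. Play $\pi_t\sim p$, observe the signal $s$, and set $v\leftarrow v^s$.

The next proof shows that step 1 is a convex feasibility problem whose dimension does not depend on $T$.

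**Lemma 3.6.** *Step 1 always has a solution. There is a constant $C_0\ge1$ such that, for every outcome sequence, action $j$, and stopping time $\tau\le T$,*
$$\mathbb E\sum_{t\le\tau}\bigl(\ell_{\pi_t}(x_t)-\ell_j(x_t)\bigr)\le C_0(R+\log T),$$
*where the losses of paid copies include their fees.*

*Proof.* Substitute $h^s=p_\pi v^s$ for $s\in S_\pi$. The pairs $(p,h)$ with $p$ feasible and $h^s\in p_\pi K$ form a compact convex set, and (7) is linear in $(p,h)$. By the minimax theorem, it suffices to satisfy the $\nu$-average of (7) for each law $\nu$ of $(j,x)$.

Given $\nu$, take $p$ from Lemma 3.4. Take $v^s=v[\xi^s]$, choosing $v^s$ arbitrarily if $s(\bar q)=0$. Then
$$\sum_{j,x}\nu(j,x)s(x)v^s_j=s(\bar q)\langle v^s,\xi^s\rangle=\Gamma s(\bar q)\Psi(\xi^s).$$
So the average of the left side of (7) is
$$\sum_\pi p_\pi(r_\pi-\Gamma I_\pi)+\Gamma\Psi(\xi)\le R/T+\langle v,\xi\rangle.$$
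This proves feasibility.

By (7), the cumulative regret against $j$ after $t$ rounds, plus the current $v_j$, minus $tR/T$, is a supermartingale. By symmetry, the initial $v_j$ equals $\Gamma\Psi(\text{uniform})\lesssim R+\log T$. Optional stopping and $v_j\ge0$ complete the proof. ∎

*Proof of Theorem 3.5.* Put $\lambda=\kappa/(2C_0)<1$ and $R=\max\{1,\Lambda_\lambda(T,k)\}$. We may assume $R<T$, as the claim is otherwise trivial. An edge with $P_e>R$ has $Z_e=\emptyset$ and $P_e<\lambda k<T$. Thus Setting B applies with target $R$, and Setting A applies with target $R'=\max\{R,\lambda k\}<T$.

Run Algorithm 1 in Setting B until it has used $\lfloor k/2\rfloor$ paid copies. If this happens, restart it in Setting A with target $R'$ for the remaining rounds. The fees are not part of the true loss. Applying Lemma 3.6 to both phases, the true regret against any action is at most
$$C_0(R+\log T)+\mathbb P(\text{restart})\Bigl(C_0(R'+\log T)-\kappa\lfloor k/2\rfloor\Bigr)\le2C_0(R+\log T)+\kappa.$$

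It remains to enforce the budget. Given the past, each round uses an unpaid query with probability at most $\rho$. The number $N$ of unpaid queries therefore satisfies $\mathbb E\,2^N\le(1+\rho)^T\le e^{k/8}$, and so $\mathbb P(N>k/2)\le e^{-k/5}$. If the algorithm is about to exceed $k$ queries in total, it switches permanently to a fixed action. This adds at most $Te^{-k/5}$ to the regret, which is $O(R)$ if $k>\sqrt T$ or $R\ge T/\sqrt k$.

Suppose finally that $k\le\sqrt T$ and $R<T/\sqrt k$. All prices are then at least $\sqrt T\ge k$, so every edge has $P_e\le R$. Signals of queries have price at least $T/\sqrt k>R$. Signals of actions have price $\sqrt T$ for local actions and $T^{2/3}$ for the others, whatever $Z_e$ is. Hence Setting A applies with target $R$ to the game with $Q$ deleted. We run Algorithm 1 on that game and use no queries. ∎

## 4 Lower Bounds

Our hard instances mix a point of the idle set with a point of $F_e$. They then break the tie in a direction that all inexpensive signals miss.

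**Theorem 4.1.** *There is a constant $\gamma>0$ with the following property. Let $1\le k\le\gamma^2T$, and let $e$ be an edge with $Z_e\ne\emptyset$ or $P_e\ge k/\gamma^3$. Then every algorithm has expected regret at least $\gamma^3P_e$ on one of two i.i.d. instances.*

*Proof.* Write $e=\{a,b\}$ and $P=P_e$. We take $\gamma$ sufficiently small at the end. No other constant in the proof depends on it.

**The instances.** Fix $w$ in the relative interior of $F_e$. Fix $z$ in the relative interior of $Z_e$, or put $z=w$ if $Z_e=\emptyset$. By $(*)$ and Lemma 3.1(1), there is a constant $c\in(0,1)$ such that:

- all entries of $w$ are at least $c$, and $s(w)\ge c$ for every nonzero signal $s$;
- $(\ell_i-\ell_a)(w)\ge c$ for every nonlocal action $i$;
- $s(z)\ge c$ for every common signal $s$, and $(\ell_\pi-\ell_a)(z)\ge c$ for every costly decision $\pi$.

By the definition of $P$, the vector $\ell_b-\ell_a$ lies outside the span of $\mathbf 1$ and the signals of price below $P$. Hence there is $u\in\mathbb R^d$ with
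$$\mathbf 1(u)=0,\qquad(\ell_b-\ell_a)(u)=1,\qquad s(u)=0\ \text{ for all signals of price below }P.$$
There are finitely many such spans, so we may assume $\|u\|_1\le U$ for a constant $U$. Define
$$\varepsilon=\frac{\gamma^2P}{T},\qquad\theta=\min\Bigl\{\frac12,\frac{\gamma^3P}{k}\Bigr\},\qquad q^0=(1-\theta)z+\theta w,\qquad q^\pm=q^0\pm\varepsilon u.$$

For $\gamma\le1/2$, the hypotheses give
$$\varepsilon\le\gamma\theta,\qquad k\theta\le\gamma^3P,\qquad\theta\ge\frac{\gamma^3P}{\max\{P,k\}},\tag{8}$$
and $\theta=1/2$ if $Z_e=\emptyset$. Once $\gamma U\le c/2$, we have $q^\pm\ge q^0/2$ coordinatewise, so $q^\pm\in\mathcal D$. Moreover, $s(q^-)\ge c\theta/2$ for nonzero signals and $s(q^-)\ge c/4$ for common ones. Thus
$$s(q^-)\gtrsim\frac{\gamma^3P}{m_s(P)}\quad\text{for every nonzero signal }s.\tag{9}$$

**The cost of each decision.** We compare with $a$ under $q^+$ and with $b$ under $q^-$, adding a surcharge to queries:
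$$g^+_\pi=(\ell_\pi-\ell_a)(q^+)+3\theta\,\mathbb I\{\pi\in Q\},\qquad g^-_\pi=(\ell_\pi-\ell_b)(q^-)+3\theta\,\mathbb I\{\pi\in Q\}.$$
Recall that $z,w\in F_e$ and $U\varepsilon\le c\theta/2$.

- A local action has $g^\pm_\pi\ge0$ and $g^+_\pi+g^-_\pi=\varepsilon$, by Lemma 3.1(2).
- A nonlocal action has $g^\pm_\pi\ge(1-\theta)(\ell_\pi-\ell_a)(z)+c\theta/2$.
- If $Z_e\ne\emptyset$, a query has $g^\pm_\pi\ge(1-\theta)(\ell_\pi-\ell_a)(z)+\theta$.
- If $Z_e=\emptyset$, a query has $g^\pm_\pi\ge-1+3\theta=\theta$.

The terms involving $z$ are nonnegative, and they are at least $c/2$ for costly decisions. For small $\gamma$ we obtain
$$g^+_\pi+g^-_\pi\ge\varepsilon\ \text{ for all }\pi,\qquad g^\pm_\pi\ge\frac{c\theta}2\ \text{ for nonlocal }\pi,\qquad g^\pm_\pi\ge\frac c2\ \text{ for costly }\pi.\tag{10}$$

**Indistinguishability.** Let $\mathbb P^\pm$ be the laws of the sequence of decisions and signals when outcomes are i.i.d. from $q^\pm$. Suppose an algorithm has expected regret below $\gamma^3P$ on both instances. It makes at most $k$ queries, so (8) gives
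$$\mathbb E^\pm\sum_tg^\pm_{\pi_t}\le4\gamma^3P.\tag{11}$$

Let $N_\pi$ be the expected number of plays of $\pi$ under $\mathbb P^+$. By (8), (10), and (11), $N_\pi\lesssim\max\{P,k\}$ for nonlocal decisions and $N_\pi\lesssim P$ for costly ones. Also $N_\pi\le T$ always, and $N_\pi\le k$ for queries. In every case $N_\pi\lesssim m_\pi(P)$.

The chain rule, the inequality $\mathrm{KL}\le\chi^2$, and (9) now give
$$\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le\sum_\pi N_\pi\sum_{\substack{s\in S_\pi\\ s(u)\ne0}}\frac{(2\varepsilon s(u))^2}{s(q^-)}\lesssim\gamma\sum_\pi\sum_{\substack{s\in S_\pi\\ s(u)\ne0}}\frac{P\,m_\pi(P)\,m_s(P)}{T^2}.$$
Each signal in this sum has price at least $P$, so each summand on the right is at most $1$ by (1). The divergence is therefore $O(\gamma)$.

For small $\gamma$, Pinsker's inequality shows that the measure $\min\{\mathbb P^+,\mathbb P^-\}$ has mass at least $1/2$. Since all $g^\pm_\pi$ are nonnegative, (10) yields
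$$\mathbb E^+\sum_tg^+_{\pi_t}+\mathbb E^-\sum_tg^-_{\pi_t}\ge\frac{T\varepsilon}2=\frac{\gamma^2P}{2}.$$
This contradicts (11) when $\gamma<1/16$. ∎

Theorems 3.5 and 4.1 prove Theorem 1.1, because $\Lambda_\lambda$ is nonincreasing in $\lambda$.

## 5 Best-Action Queries under General Feedback

### 5.1 Feedback Graphs: Five Regret Rates

Fix a directed graph on $n\ge2$ actions, with self-loops allowed. An action *sees* its out-neighbors, meaning that playing it reveals their losses. For each round, the adversary fixes losses $y\in[0,1]^n$ and a ranking of the actions by nondecreasing loss, which settles ties. We consider three oracles, with a fixed and known noise level $\eta$.

- The *best-action oracle* returns the first action in the ranking.
- The *comparison oracle* reports which of two chosen actions ranks first. It errs with probability $\eta\in[0,1/2)$.
- The *noisy best-action oracle* returns a uniformly random action with probability $\eta\in(0,1]$, and the first action otherwise. This is the symmetric version of the oracle proposed in [22].

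The *type* of a pair $\{a,b\}$ is the first row of Table 2 that applies to it. The type of the graph is the largest type of a pair.

| Type | Condition | Best-action or comparison oracle | Noisy best-action oracle, $n\ge3$ |
|---|---|---|---|
| 1 | One of $a,b$ sees both | $\min\{\sqrt T,T/k\}$ | $\sqrt T$ |
| 2 | Each of $a,b$ is seen by $a$ or $b$ | $\sqrt T$ | $\sqrt T$ |
| 3 | Some action sees both | $\min\{T^{2/3},T/\sqrt k\}$ | $T^{2/3}$ |
| 4 | Each is seen by some action | $T^{2/3}$ | $T^{2/3}$ |
| 5 | None of the above | $T$ | $T$ |

*Table 2: Regret rates for feedback graphs.*

**Theorem 5.1.** *Let $\phi$ be the entry of Table 2 for the graph and the oracle. There is a constant $C$ such that $\phi/C\le R^*(T,k)\le C(\phi+\log T)$ for all $1\le k\le T/C$.*

*Proof.* **Reduction to a finite game.** Restricting to $y\in\{0,1\}^n$ gives a finite game whose outcomes are pairs $(y,\text{ranking})$. It has the same minimax regret. Indeed, given real losses, the learner can draw a fresh uniform $U_t\in[0,1]$ and replace each observed $y_t(i)$ by $\mathbb I\{y_t(i)>U_t\}$. The ranking remains valid. Conditionally on the thresholds, the rounded sequence is oblivious. Since $U_t$ is independent of the action played in round $t$, all expected losses are preserved.

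Fix a pair $e=\{a,b\}$ and a ranking that begins with $a,b$. Let $x_{00},x_{01},x_{11}$ be the outcomes with this ranking, with $(y_a,y_b)$ as indicated, and with all other losses equal to $1$.

An equal mixture of $x_{00}$ and the uniform distribution has full support, and its optimal actions are exactly $a$ and $b$. So $e$ is an edge whose only local actions are $a$ and $b$. No action beats $a$ or $b$ on $x_{00}$ or $x_{11}$, so both outcomes lie in $Z_e$. Both rate columns of Table 2 are nondecreasing. By Theorem 1.1, it therefore suffices to show that $P_e$ equals the entry for the type of $e$.

**Upper bounds on $P_e$.** The signals of an action span all functions of the losses it sees. Hence, for every oracle, $P_e\le\sqrt T$ for types 1 and 2, and $P_e\le T^{2/3}$ for types 3 and 4.

Now take $q\in F_e$. Comparing $a$ with $b$ and following the answer has expected loss
$$\ell_a(q)-(1/2-\eta)\,\mathbb E_q|y_a-y_b|.$$
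Following the best-action oracle does at least as well as this with $\eta=0$. For either oracle, every distribution in $Z_e$ thus has $y_a=y_b$ almost surely. If an action sees both $a$ and $b$, its signals with $y_a\ne y_b$ are rare, and they span $\ell_a-\ell_b$. Table 1 then gives the improved bounds for types 1 and 3.

**Lower bounds on $P_e$.** For types 3 and 4, name the pair so that neither $a$ nor $b$ sees $b$. For type 5, name it so that no action sees $b$.

Put $u=x_{01}-x_{00}$. Since $\mathbf 1(u)=0$ and $(\ell_b-\ell_a)(u)=1$, any spanning family must contain a signal $s$ with $s(u)\ne0$. Such a signal arises from playing an action $i$ that sees $b$, possibly after an oracle answer that has positive probability under the fixed ranking. We make two observations.

- If $i\notin\{a,b\}$, the decision has positive loss on $x_{00}$, so it is costly.
- If $i$ does not see $a$, then $s(x_{01})=s(x_{11})$. So $s$ is positive on $x_{00}$ or $x_{11}$, and it is common.

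For type 2, the signal is therefore common or comes from a costly decision. For type 3 it comes from a costly decision, and for type 4 it is also common. For type 5 no such signal exists. Table 1 gives the claimed bounds. The bound for type 1 is the smallest entry of Table 1.

**The noisy best-action oracle.** Take a third action $j$. Let $x'_{00},x'_{01},x'_{10}$ have $y_j=0$, $(y_a,y_b)$ as indicated, and all other losses equal to $1$. Rank $j$ first in all three, and use the same ranking in the first two. Let $z$ give each of them mass $\mu/3$, and give $x_{00}$ mass $1-\mu$.

For an answer $o$ and an action $i$, consider
$$\mathbb E_z\bigl[(y_i-y_a)\,\mathbb I\{\text{the answer is }o\}\bigr].$$
For $i=b$ this is zero, because the contributions of $x'_{01}$ and $x'_{10}$ cancel. For $i\notin\{a,b\}$ it is at least $(1-\mu)\eta/n-\mu$, which is positive for small $\mu>0$. So $a$ and $b$ are optimal after every answer, and $z\in Z_e$.

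Now use $u=x'_{01}-x'_{00}$. Every signal with $s(u)\ne0$ is positive at $z$, and hence common. It arises from an action $i$ that sees $b$. If $i\notin\{a,b\}$, the decision is costly, since every answer has positive probability on $x_{00}$. This gives the last column of Table 2. ∎

The lower bounds do not rely on ties. The proof is unchanged if the ranking is revealed after every round. A learner who sees the ranking can simulate the distinct losses $(1-\delta)y_i+\delta\operatorname{rank}(i)/n$, and we may let $\delta\to0$.

The same computation handles best-action queries that also reveal all losses afterwards. Following the oracle is then a cheap query whose rare signals span $\ell_a-\ell_b$. If other rounds give no feedback, the price is $\min\{T/\sqrt k,T^2/k^2\}$, as in [22]. If they give bandit feedback, the price is $\min\{\sqrt T,T^2/k^2\}$, so queries begin to help at $k=T^{3/4}$.

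### 5.2 Games without Ties: An $O(\log T)$ Regret Bound

A game is *locally observable* if, for every edge $\{a,b\}$, the signals of local actions span $\ell_a-\ell_b$. It is *globally observable* if the signals of all actions do.

**Corollary 5.2.** *Consider a game with a best-action oracle, at least one edge, and a unique best action for each outcome. Put $\phi=\sqrt T$ if it is locally observable, and $\phi=T^{2/3}$ if it is only globally observable. There is a constant $C$ such that*
$$R^*(T,k)=\Theta(\phi)\ \text{ for }1\le k\le\phi/C,\qquad R^*(T,k)\le C\log T\ \text{ for }C\phi\le k\le T.$$

*Proof.* Following the oracle incurs the loss $\min_i\ell_i(x)$. A distribution in $Z_e$ would therefore be supported on outcomes where both ends of $e$ are best. So every idle set is empty. By Table 1, $\max_eP_e\le\phi$ for all $k$, with equality when $k\le\phi$. Apply Theorems 3.5 and 4.1. ∎

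### 5.3 Tightness of the Classification

Each $P_e$ is either $T$ or a minimum of maxima of entries of Table 1, which can be rewritten as a maximum of minima. All such expressions occur.

**Proposition 5.3.** *For any nonempty sets $E_1,\dots,E_m$ of entries of Table 1, some game has a single edge $e$, with $Z_e\ne\emptyset$ and $P_e=\max_i\min E_i$.*

*Proof.* The outcomes are $0$ and $i^+,i^-$ for $i\in[m]$. Let $\ell_a$ and $\ell_b$ be the indicators of the outcomes marked $+$ and $-$, respectively. Include a query of loss zero, so that $Z_e$ consists of the point mass at $0$. These three decisions give no feedback.

For each entry in $E_i$, add an action or a query according to its row. Give it loss $\ell_a$ if local, $\ell_a+\ell_b$ if cheap, and $\mathbf 1$ if costly. It reports whether the outcome is $i^+$, $i^-$, or neither. For an entry in the common column, the report is replaced by a uniformly random one with probability $1/2$.

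Only the reports $i^+$ and $i^-$ from group $i$ detect the direction $i^+-i^-$. For any one decision in the group, these two signals have the prescribed price and span the difference of the indicators of $i^+$ and $i^-$. These differences sum to $\ell_a-\ell_b$, which proves the claim. ∎

**Proposition 5.4.** *The term $\log T$ cannot be removed from Theorem 1.1.*

*Proof.* Let the outcomes be $x\in\{0,1\}$. Action $a$ has loss $x$ and gives no feedback. Action $b$ has loss $1-x$ and reveals $x$. There is one query, with loss zero and no feedback. The only edge has an empty idle set and price at most $\sqrt T$. For $k=\lceil T^{2/3}\rceil$ and any fixed $\lambda$, we thus have $\Lambda_\lambda(T,k)=0$ for large $T$.

Consider any algorithm with regret below $k$, and let $k\le m\le T/10$. On the sequence $0^m1^{T-m}$, action $b$ loses $m$. If the algorithm never plays $b$ during rounds $(m,10m]$, it loses at least $9m-k\ge8m$. This event therefore has probability at most $1/4$.

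The event has the same probability on the all-zero sequence, where each play of $b$ adds $1$ to the regret. Summing over $m=k,10k,100k,\dots$ gives regret at least $\frac34\lfloor\log_{10}(T/k)\rfloor$ on that sequence. ∎

## 6 Conclusions

In a finite game, the value of a sublinear query budget is determined by the idle sets and by which signals span the loss differences of neighboring actions. The polynomial rates found by Russo et al., together with those of classical partial monitoring, are the only ones possible.

Three questions remain. Our constants depend on the game, and their optimal dependence on graph parameters is open. We do not classify regret of order $\log T$ and below. Finally, our lower bound requires $k\le T/C$, so the classification for budgets close to $T$ is also open.
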